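# Optimal Generation of Schrödinger Bridge Time-Series Paths: Minimax Rates, Saturation, and the Cost of Fitting a Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many realistic Schrödinger bridge time-series (SBTS) paths can be generated from $M$ observed transitions. The loss is the total variation distance between the joint law of $N$ generated paths and that of $N$ independent true paths from a given state, terminal time included. Its minimax value is a Le Cam deficiency, so it controls every bounded-loss use of the synthetic data.

Let the pair density be bounded below, $\beta$-Hölder in a $d$-dimensional conditioning variable, and $\alpha$-Hölder in a $q$-dimensional response. We find the deficiency for all parameter values, up to logarithmic factors. The effective sample size $M^{2\beta/(2\beta+d)}$ of drift estimation can be turned into that many paths, up to logarithms, if and only if $\beta\le2$ or $\alpha\ge q/2$. Otherwise a new exponent appears, attained by a multiscale rejection sampler. We also find the exact exponent for generators that fit a model and then sample from it independently. It is strictly smaller for every parameter value, so no fitted drift or conditional diffusion model is an optimal generator.

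## 1 Introduction

The SBTS method [7] generates a time series by running a diffusion whose drift is a ratio of conditional expectations. Mazhar and Pham [14] proved that, away from the end of an observation interval, a kernel estimator recovers this drift at the minimax rate $M^{-\beta/(2\beta+d)}$, up to logarithms.

The drift is estimated in order to produce paths that can replace real ones in hedging, risk measurement, or training. Those paths must reach the end of the interval, and they are used many at a time. We study this final task and optimize over all algorithms.

**Problem and scope.** Given $M$ independent transitions and a present state, we want $N$ paths that no test can distinguish from $N$ independent paths of the true bridge started there. This is equivalent to sampling from a conditional law, so the results apply to conditional generative modeling in general.

**Why this is nontrivial.** An estimator exploits smoothness above two through negative kernel weights. A generator has no negative probabilities. It can cancel one observation against another only when their responses nearly coincide, and the best resolution for doing so can be finer than the spacing of the data. The outputs must also look jointly independent, although they come from one training set.

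**Contributions.** There are four main results.

1. **Minimax generation error.** We give upper and lower bounds that match for all $N\le M$, up to logarithms. They have phase transitions at $\beta=2$ and $\alpha=q/2$.
2. **An optimal generator.** A rejection sampler, driven by bounded estimates of a density ratio with very small bias, passes the second-order barrier of local resampling.
3. **The cost of fitting.** We determine how many paths the best fit-then-sample generator can produce. It always loses a power of $M$.
4. **The model of [14].** Under exactly its assumptions, on a cube, we find the error up to constants. Smoothness above two is of no use there.

## 2 Related Work

The SBTS drift formula is due to Hamdouche, Henry-Labordère and Pham [7], and its minimax estimation theory to Mazhar and Pham [14]. Sheng, Song and Sun [20] prove Wasserstein convergence of a regularized, discretized kernel generator. Bocchi [2] proves convergence for triangular reference processes. These two papers analyze particular algorithms.

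Statistical guarantees for conditional generative models are usually rates for *estimating* the conditional law; see [3] for densities, [5, 21] for diffusion models, and [16] for Wasserstein loss. Such rates give upper bounds for our problem, which turn out to be polynomially loose.

Our loss is Le Cam's deficiency [13]. It is the loss used in sample amplification [1] and, for one output, in private sampling [17]. The closest earlier work for conditional laws is that of Kaufmann and Reiss [10] and Falk, Hüsler and Reiss [4, Chapter 3]. Under second-order smoothness, the responses of the $N$ nearest neighbors are within $O(\sqrt N(N/M)^{2/d})$ of an i.i.d. conditional sample. Lemma B.1 below is their argument. What is new here is the lower bounds over all generators, the generator that beats this rate, and the theory of fitted generators.

**Technical distinction from kernel and resampling theory.** Saturation at order two is classical for positive linear operators [11]. Our lower bound covers nonlinear randomized algorithms and shows how far they escape it. The upper bound borrows acceptance through a bounded unbiased variable from [12]; see also [9]. It truncates products of multiscale expansions in the spirit of higher-order influence functions [19]. The difference is that we must control the *range* of an estimator, whereas that theory controls its variance. The analysis of fitted generators uses collision statistics [6] and the second-moment method [8].

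## 3 Problem Setup and Generators

Let $B\subset\mathbb R^d$ and $B'\subset\mathbb R^q$ be unit cubes. We observe i.i.d. pairs $(\xi_m,Y_m)_{m\le M}$ with density $p$ on $B\times B'$. Write $f$ for the density of $\xi_m$. Fix an interior query point of $B$ and take it as the origin. The target is
$$\pi(y)=p(0,y)/f(0).$$

In the single-interval SBTS model, $q=d$ and $(\xi_m,Y_m)$ is a copy of $(X_s,X_u)$. Other values of $(d,q)$ cover conditioning on several lags and generating several future dates.

For a compactly supported law $\nu$, draw $Y\sim\nu$ and join $(s,0)$ to $(u,Y)$ by a Brownian bridge. By Bayes' rule, this process has drift
$$a^\nu(t,x)=\frac1{u-t}\left(\frac{\int yF\,d\nu}{\int F\,d\nu}-x\right),\qquad F=\exp\left(-\frac{|y-x|^2}{2(u-t)}+\frac{|y|^2}{2(u-s)}\right).$$
The SBTS drift is $a^\pi$. The path is a known randomization of its endpoint, and the endpoint is a function of the path. Generating paths and generating endpoints therefore have the same minimax total variation error. We work with endpoints.

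**Generation error.** A *generator* is a randomized map from the data to $(\hat Y_1,\dots,\hat Y_N)$. For a class $\mathfrak P$ of densities, set
$$\delta(M,N;\mathfrak P)=\inf_{\text{generators}}\ \sup_{p\in\mathfrak P}\ \mathrm{TV}\big(\mathcal L_p(\hat Y_1,\dots,\hat Y_N),\ \pi^{\otimes N}\big).$$
The law $\mathcal L_p$ includes the randomness of the training set. If a generator has error $\delta$, then feeding any procedure its outputs in place of real paths changes the risk by at most $\delta$, for every loss with values in $[0,1]$.

**Fitted generators.** A generator is *fitted* if it computes a law $\hat\pi$ from the data and a random seed, and then draws its outputs independently from $\hat\pi$. Let $\delta^{\rm fit}$ be the infimum over such generators.

Running any estimated drift with independent Brownian motions is a fitted generator, with or without discretization or early stopping. In particular, take the estimator of [14] with one bandwidth $h$ and a kernel $K\ge0$. It equals $a^{\hat\pi}$ for
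$$\hat\pi\propto\sum_m K(\xi_m/h)\,\delta_{Y_m}.$$
We call this the *kernel generator*. Its endpoints form a local bootstrap sample [15].

### 3.1 Assumptions

As in [14], $\Sigma(\beta,L)$ is the ball of radius $L$ for the following norm: the sum of the sup norms of the derivatives of order less than $\beta$ and the Hölder seminorms of the highest ones. Fix $0<f_{\min}<1<L$.

**Assumption 3.1 (Pair-law regularity).** For every $y$, $p(\cdot,y)\in\Sigma(\beta,L)$, and $f\ge f_{\min}$ on $B$.

This defines the class $\mathfrak P(\beta)$ of [14].

**Assumption 3.2 (Response regularity).** In addition, $p\ge f_{\min}$ on $B\times B'$. If $\alpha>0$, then $p(\xi,\cdot)\in\Sigma(\alpha,L)$ for every $\xi$.

This defines $\mathfrak P(\beta,\alpha)$ for $0\le\alpha<\infty$. When $\alpha=0$, no smoothness in $y$ is required.

**Error scale.** Put $D=d+\beta q/\alpha$, with $D=\infty$ if $\alpha=0$, and put $\bar\beta=\beta\wedge2$. For real $0<k\le M$, define
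$$\rho=\Big(\frac kM\Big)^{1/d},\qquad h_*=\Big(\frac{\rho^2}M\Big)^{1/(D+2)},\qquad
e_M(k)=\begin{cases}\rho^\beta,&\beta\le2,\\ \rho^2\max(\rho,h_*)^{\beta-2},&\beta>2.\end{cases}\tag{1}$$
Here $\rho$ is the order of the radius containing $k$ observations. When $\alpha=0$, we have $h_*=1$ and $e_M(k)=\rho^{\bar\beta}$.

## 4 Main Results

All statements hold for $M\ge M_0$ and $1\le N\le M$. The constants $M_0,c,C$ depend only on the model parameters and the query point, and on the kernel or stopping time when one appears.

### 4.1 Minimax generation error

**Theorem 4.1 (Minimax rate).**
$$c\min\{1,\sqrt N\,e_M(N)\}\ \le\ \delta\big(M,N;\mathfrak P(\beta,\alpha)\big)\ \le\ (\log M)^C\sqrt N\,e_M(N).$$
If $\beta\le2$ or $\alpha=0$, the factor $(\log M)^C$ can be replaced by $C$.

The scale $h_*$ arises as follows. Resampling within radius $\rho$ has bias $\rho^2$. Correcting it at a scale $h\ge\rho$ takes signed weights of total size $(\rho/h)^2$ and leaves bias $\rho^2h^{\beta-2}$. A correction can act on a proposed response only through other observations in a window of volume $h^D$. Such an observation exists with probability about $Mh^D$. Equating $Mh^D$ with $(\rho/h)^2$ gives $h_*$.

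### 4.2 The cost of fitting

**Theorem 4.2 (Fitted generators).** Let $\gamma=\min\{1,q/(4\alpha)\}$ and
$$\Gamma=\sqrt N\,e_M(N^{1+\gamma}\wedge M).$$
Over $\mathfrak P(\beta,\alpha)$:

1. if $\Gamma\ge C$, then $\delta^{\rm fit}\ge1/3$;
2. if $\Gamma\le(\log M)^{-C}$, then $\delta^{\rm fit}\le C/\log M$.

Thus a fitted generator needs about $N^{1+\gamma}$ local observations to produce $N$ paths, while an optimal generator needs about $N$.

### 4.3 Number of realistic paths

For $t\ge0$, let $\kappa(t)=2\beta/(d+2\beta(1+t))$ if $\beta\le2$. If $\beta>2$, let
$$\kappa(t)=\min\left\{\frac{2\beta}{d+2\beta(1+t)},\ \frac{4+(2d+4)\theta}{d+(4+4\theta)(1+t)}\right\},\qquad\theta=\frac{\beta-2}{D+2}.$$

**Corollary 4.3 (Critical exponents).** Over $\mathfrak P(\beta,\alpha)$, we have $\delta\to0$ if $N\le M^{\kappa(0)}/(\log M)^C$, and $\delta\ge c$ if $N\ge CM^{\kappa(0)}$. The same holds for $\delta^{\rm fit}$ with $\kappa(\gamma)$ in place of $\kappa(0)$. Moreover, $\kappa(\gamma)<\kappa(0)$ always, and
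$$\kappa(0)=\frac{2\beta}{2\beta+d}\quad\Longleftrightarrow\quad\beta\le2\ \text{ or }\ \alpha\ge q/2.$$

**Remark 4.4 (Comparison with estimation).** From $N$ real endpoints, the drift at an interior time is estimated at rate $N^{-1/2}$. The rate of [14] thus corresponds to $N=M^{2\beta/(2\beta+d)}$. Corollary 4.3 says when this many paths can actually be produced.

The classical squared Hellinger rate for estimating $\pi$ certifies only $N\ll M^{2\beta/(2\beta+D)}$. For $d=q=\alpha=\beta=4$, the numbers of paths are as follows, up to logarithms.

| Method | Paths |
|---|---|
| Guarantee from optimal density estimation | $M^{1/2}$ |
| Guarantee from nearest neighbors | $M^{1/2}$ |
| Best fitted generator | $M^{4/7}$ |
| Best generator | $M^{2/3}$ |

### 4.4 Consequences for the kernel SBTS model

**Proposition 4.5 (Kernel generator).** Let $K$ be an even, bounded, compactly supported probability density. For $h\le c$, the error of the kernel generator over $\mathfrak P(\beta,0)$ is at most
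$$C\Big(\sqrt N\,h^{\bar\beta}+\frac{N^2}{Mh^d}\Big).$$

With $h=M^{-1/(4\bar\beta+d)}$, the error vanishes for $N=o(M^{2\bar\beta/(4\bar\beta+d)})$. By Theorem 4.2, no fitted generator does better on this class. For $\beta\le2$, the drift-optimal bandwidth is smaller and does worse. The fitted law has $O(Mh^d)$ atoms, so endpoints repeat once $N$ exceeds about $M^{\beta/(2\beta+d)}$.

**Proposition 4.6 (Stopped paths).** Let $q=d$ and fix $\eta\in(0,u-s)$. Let $\delta_\eta$ be the minimax error for paths on $[s,u-\eta]$, over $\mathfrak P(\beta,0)$. For every $\beta>0$,
$$c\min\{1,\sqrt N(N/M)^{\beta/d}\}\le\delta_\eta\le(\log M)^C\sqrt N(N/M)^{\beta/d}.$$

The saturation in Theorem 4.1 therefore comes from the terminal layer, which drift bounds at fixed $\eta$ do not see.

**Theorem 4.7 (No floor on the pair density).**
$$\delta\big(M,N;\mathfrak P(\beta)\big)\asymp\min\{1,\ N(N/M)^{\bar\beta/d}\}.$$

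## 5 Discussion and Limitations

The deficiency measures whether synthetic paths can replace real ones in a statistical procedure. It averages over the training set and allows observed responses to be reused. It is not a guarantee of privacy or of independence from the training data.

The rejection generator uses $\alpha$, $\beta$ and $L$, and we do not address adaptation. A logarithmic gap remains in Theorem 4.1 when $\beta>2$ and $\alpha>0$, and also in Theorem 4.2 and Proposition 4.6.

The upper bounds over $\mathfrak P(\beta,\alpha)$ extend, up to logarithms, to one stationary Markov trajectory with pair density $p$. Its transition density is at least $f_{\min}/L$. By Doeblin's argument, pairs taken $\lceil\log^2M\rceil$ steps apart are i.i.d. up to an error smaller than any power of $1/M$. The lower bounds are proved for independent pairs only.

## 6 Conclusion

Generating bridge paths and estimating the bridge drift have different minimax theories. Smoothness of order above two in the conditioning variable helps a generator only to the extent that the response is also smooth. The full effective sample size is then reached exactly when $\alpha\ge q/2$. In every regime, an optimal generator must coordinate its outputs through the training data.

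## A Proof roadmap and auxiliary notation

Appendix B treats generators with positive weights. Appendix C constructs the acceptance variable used in Appendix D for the remaining upper bounds. Appendix E proves the lower bounds and Corollary 4.3.

Write $\Lambda=\log M$, and let $\|\cdot\|_\Lambda$ be the $L^\Lambda$ norm of a random variable. A quantity is *negligible* if it is uniformly smaller than every power of $1/M$. Since $e_M(N)\ge M^{-\beta/d}$, negligible errors do not affect the results. From (1),
$$e_M(k)\le e_M(tk)\le t^{\beta/d}e_M(k)\qquad(1\le t\le M/k).\tag{2}$$

We use five standard facts.

**(F1) Poissonization.** Outside an event of negligible probability, the sample can be randomized into independent Poisson processes with intensities $\tau_ip$, provided $\sum\tau_i\le M/2$. Conversely, suppose $\int\tilde p\ge1/2$. Outside an event of negligible probability, a Poisson process with intensity $4M\tilde p$ supplies $M$ i.i.d. points from $\tilde p/\int\tilde p$.

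**(F2) Products.** If two densities satisfy $|g/\pi-1|\le t$, then $\mathrm{TV}(g^{\otimes N},\pi^{\otimes N})\le t\sqrt N$. This follows from $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

**(F3) Poisson moments.** For a Poisson process $\Pi$ with intensity measure $\lambda$, integrating Bernstein's tail bound [18] gives
$$\Big\|\int w\,d(\Pi-\lambda)\Big\|_\Lambda\le C\Big(\sqrt{\Lambda\textstyle\int w^2d\lambda}+\Lambda\|w\|_\infty\Big).$$

**(F4) Polynomial projections.** On a cube of side $t$ in $\mathbb R^m$, consider the $L^2$ projection onto polynomials of a fixed degree. By scaling, its kernel is bounded by $Ct^{-m}$ and has second derivatives bounded by $Ct^{-m-2}$. With degree $\lceil\alpha\rceil$, it reproduces functions in $\Sigma(\alpha,L)$ up to $Ct^\alpha$.

**(F5) Majority.** Take $n$ independent signs with means $\mu_i$. Let $P$ be the probability that their majority is $+1$, with ties broken fairly. Then
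$$P\le\tfrac12+\Big(\sum_i(\mu_i^+)^2\Big)^{1/2}.$$
If all the means equal $\mu\in[0,n^{-1/2}]$, then $P\ge\frac12+c\mu\sqrt n$.

The first bound follows from monotonicity and Pinsker's inequality. For the second, when $n=2t+1$,
$$\frac{dP}{d\mu}=\frac n2\binom{2t}t4^{-t}(1-\mu^2)^t\ge c\sqrt n,$$
and $P$ is the same for $2t+1$ and $2t+2$ signs.

## B Generators with positive weights

**Lemma B.1 (Nearest neighbors; compare [4, 10]).** For $N<M$, output the responses of the $N$ covariates nearest to $0$, in random order. The error is at most $CN(N/M)^{\bar\beta/d}$ over $\mathfrak P(\beta)$. It is at most $C\sqrt N(N/M)^{\bar\beta/d}$ over $\mathfrak P(\beta,0)$.

*Proof.* Let $R$ be the $(N+1)$-st smallest value of $|\xi_m|$. Given $R$, the outputs are i.i.d. with density
$$\pi_R(y)\propto\int_{B\cap\{|\xi|<R\}}p(\xi,y)\,d\xi.$$
If the ball lies in $B$, the linear Taylor term integrates to zero, so $\|\pi_R-\pi\|_\infty\le CR^{\bar\beta}$. Otherwise $R\ge c$, and the same bound holds because both densities are at most $L/f_{\min}$.

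The $f$-mass of the ball is at least $cR^d$ and has law $\mathrm{Beta}(N+1,M-N)$. Hence $\mathbb ER^{\bar\beta}\le C(N/M)^{\bar\beta/d}$. Subadditivity of total variation gives the first claim, and (F2) gives the second. ∎

This proves the upper bound in Theorem 4.7 and the logarithm-free upper bound in Theorem 4.1. Both are trivial for $N=M$.

**Proof of Proposition 4.5.** Let $K$ be supported in $\{|\xi|\le R_K\}$. Condition on the number $k$ of covariates with $|\xi_m|\le R_Kh$. The corresponding pairs are i.i.d. The generator can be implemented by repeatedly proposing one of these pairs uniformly and accepting it with probability $K(\xi_m/h)/\|K\|_\infty$.

Consider an ideal scheme that replaces every repeated proposal by a fresh pair. Its pairs are i.i.d. and independent of the proposed indices. Its accepted responses are i.i.d. with density $\pi+O(h^{\bar\beta})$, because $K$ is even. The number $T$ of proposals needed for $N$ acceptances satisfies $\mathbb ET^2\le CN^2$.

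The two schemes agree unless an index repeats, which has probability at most $\min(1,CN^2/k)$. Since $k$ is binomial with mean of order $Mh^d$, this has expectation at most $CN^2/(Mh^d)$. Apply (F2). ∎

## C Bounded ratio estimation

The next lemma turns noisy multiscale estimates of a numerator $g$ and a denominator $\bar p$ into an acceptance probability.

**Lemma C.1 (Bounded ratio transfer).** Let $\beta>2$, $0<D<\infty$, and $M^{-1}\le r\le h\le\Lambda^{-1}$. Put $h_j=2^{-j}h$, and let the integer $I\ge0$ satisfy $(r/h)^22^{I(D+2)}\le1$. Let $\bar p\in[f_{\min},L]$ and $|g|\le Cr^2$ be unknown numbers. Suppose that a random vector $(A_j,G_j)_{0\le j\le I}$ satisfies
$$\begin{aligned}|\mathbb EA_j-\bar p|&\le Ch_j^\beta,&\quad\|A_j-\mathbb EA_j\|_\Lambda&\le C\Lambda^{-1/2}2^{jD},\\
|\mathbb EG_j-g|&\le Cr^2h_j^{\beta-2},&\quad\|G_j-\mathbb EG_j\|_\Lambda&\le C\Lambda^{-1/2}(r/h)^22^{j(D+2)}.\end{aligned}\tag{3}$$
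Let $T=\lceil\Lambda^2\rceil$. From $T+1$ independent copies of this vector, one can compute $U\in[0,1]$ with
$$\big|2\,\mathbb EU-(1-g/\bar p)\big|\le C'r^2h_I^{\beta-2}.$$

*Proof.* The condition on $I$ gives $h_I\ge r\ge M^{-1}$, so negligible terms can be absorbed throughout.

**1. A random reciprocal.** For complex $z$, set
$$A(z)=A_0+\sum_{j=1}^I(A_j-A_{j-1})z^j,\qquad a(z)=\mathbb EA(z).$$
Summing geometric series in (3) gives
$$|a(z)-\bar p|\le Ch^\beta\quad(|z|\le2^{\beta-1}),\qquad\|A(z)-a(z)\|_\Lambda\le C\Lambda^{-1/2}\quad(|z|\le2^{-D-1}).$$
Hence there is a constant $\vartheta<1$ such that, for large $M$, we have $|1-a(z)/L|\le\vartheta$ on the large disc and $\|1-A(z)/L\|_\Lambda\le\vartheta$ on the small disc.

Using $T$ independent copies, define the random polynomial
$$H(z)=\frac1L\sum_{t=0}^T\prod_{i=1}^t\Big(1-\frac{A^{(i)}(z)}L\Big)=\sum_{k\ge0}H_kz^k.$$
By independence, $\|H(z)\|_\Lambda\le C$ on the small disc. Cauchy's formula and Minkowski's inequality give
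$$\|H_k\|_\Lambda\le C2^{k(D+1)}.\tag{4}$$

On the large disc,
$$\mathbb EH(z)=\frac{1-(1-a(z)/L)^{T+1}}{a(z)}=\frac1{\bar p}+O(h^\beta).$$
Thus $|\mathbb EH_0|\le C$, and $|\mathbb EH_k|\le Ch^\beta2^{-k(\beta-1)}$ for $k\ge1$. Since $a(1)=\mathbb EA_I$, we also have $\mathbb EH(1)=1/\bar p+O(h_I^\beta)$. Removing the terms with $k>I$ yields
$$\Big|\sum_{k\le I}\mathbb EH_k-\frac1{\bar p}\Big|\le Ch_I^{\beta-1}.\tag{5}$$

**2. A truncated product.** With the remaining copy, set $Q=\sum_{k=0}^IH_kG_{I-k}$. Then
$$\mathbb EQ-\frac g{\bar p}=\sum_{k\le I}\mathbb EH_k\,(\mathbb EG_{I-k}-g)+g\Big(\sum_{k\le I}\mathbb EH_k-\frac1{\bar p}\Big).$$
The first sum is bounded in absolute value by
$$Cr^2h_I^{\beta-2}\sum_k2^{-k(\beta-1)}2^{k(\beta-2)}.$$
Together with (5), this gives $|\mathbb EQ-g/\bar p|\le Cr^2h_I^{\beta-2}$.

**3. Clipping.** Since $|\mathbb EG_j|\le Cr^2$ and $h^2\le\Lambda^{-1/2}$, the last bound in (3) also holds for $\|G_j\|_\Lambda$. By (4) and independence,
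$$\|Q\|_\Lambda\le C\Lambda^{-1/2}(r/h)^22^{I(D+2)}\sum_k2^{-k}\le C\Lambda^{-1/2}.$$
Let $\tilde Q$ be $Q$ clipped to $[-1,1]$. Then
$$\mathbb E|Q-\tilde Q|\le\mathbb E|Q|^\Lambda\le(C\Lambda^{-1/2})^\Lambda,$$
which is negligible. Take $U=(1-\tilde Q)/2$. ∎

## D The rejection generator and upper bounds

### D.1 Construction

**Proposition D.1.** Let $k$ be an integer with $1\le k\le M\Lambda^{-8-d}$. There is a generator of $k$ points with the following property. For every $p\in\mathfrak P(\beta,\alpha)$, its output law is at negligible distance from $\tilde\pi^{\otimes k}$, where $\tilde\pi$ is a nonrandom density on $B'$ and
$$\|\tilde\pi-\pi\|_\infty\le\Lambda^Ce_M(k).$$

*Proof.* **1. Proposals.** Put
$$n=M\Lambda^{-8},\qquad\tau=n\Lambda^2,\qquad r=(k/n)^{1/d}\le\Lambda^{-1},\qquad\square_t=[-t/2,t/2]^d.$$
Let $\bar p(y)$ be the average of $p(\cdot,y)$ over $\square_r$, and let $g(y)=\bar p(y)-p(0,y)$. By symmetry, $|g|\le Cr^{\bar\beta}$.

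Take a Poisson process with intensity $\tau p$. The *proposals* are the responses of its points with $\xi\in\square_r$. They form a Poisson process with intensity $k\Lambda^2\bar p$.

If $\beta\le2$ or $\alpha=0$, output $k$ proposals chosen at random without replacement. A shortage has negligible probability, and the claim follows. Assume from now on that $\beta>2$ and $\alpha>0$.

**2. Scales.** Set
$$h=\max(r,n^{-1/D}),\qquad\ell=\lceil(nh^d)^{1/q}\rceil^{-1},\qquad h_j=2^{-j}h,\qquad\ell_j=2^{-\lceil j\beta/\alpha\rceil}\ell.$$
Since $nh^D\ge1$,
$$\ell_j^\alpha\le h_j^\beta,\qquad nh^d\ell^q\le1,\qquad nh_j^d\ell_j^q\ge c2^{-jD}.\tag{6}$$
Let $I$ be the largest integer with $(r/h)^22^{I(D+2)}\le1$. Then
$$r\le h_I\le2\max\{r,(r^2/n)^{1/(D+2)}\},\qquad\text{so}\qquad r^2h_I^{\beta-2}\le\Lambda^Ce_M(k).\tag{7}$$

**3. Local estimates.** Let $P_j(x,\xi)$ be the projection kernel of degree $\lceil\beta\rceil$ on $\square_{h_j}$. Define
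$$V_j(\xi)=r^{-d}\int_{\square_r}P_j(x,\xi)\,dx,\qquad W_j(\xi)=V_j(\xi)-P_j(0,\xi).$$
By (F4) and the symmetry of $\square_r$,
$$|V_j|\le Ch_j^{-d},\qquad|W_j|\le C(r/h_j)^2h_j^{-d}.$$
Applied to the Taylor polynomial of $p(\cdot,y)$ at $0$, the weight $V_j$ returns its average over $\square_r$. The weight $W_j$ returns that average minus the value at $0$. Bounding the remainders gives
$$\int V_j\,p(\cdot,y)=\bar p(y)+O(h_j^\beta),\qquad\int W_j\,p(\cdot,y)=g(y)+O(r^\beta+r^2h_j^{\beta-2}).\tag{8}$$
Note that $r^\beta\le r^2h_j^{\beta-2}$ for $j\le I$.

Partition $B'$ into cubes of side $\ell_j$. Let $R_j(y,y')$ be the projection kernel of degree $\lceil\alpha\rceil$ on the cube containing $y$. From a fresh Poisson process $\Pi$ with intensity $\tau p$, form
$$A_j=\frac1\tau\sum_{(\xi,y')\in\Pi}V_j(\xi)R_j(y,y'),\qquad G_j=\frac1\tau\sum_{(\xi,y')\in\Pi}W_j(\xi)R_j(y,y').$$

For each $\xi$, projection in $y$ changes $p(\xi,y)$ by $O(\ell_j^\alpha)$. Since $\|V_j\|_1\le C$ and $\|W_j\|_1\le C(r/h_j)^2$, (6) and (8) give the bias bounds in (3).

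Put $v_j=h_j^d\ell_j^q$. By (F3) and (6),
$$\|A_j-\mathbb EA_j\|_\Lambda\le C\Big(\sqrt{\frac\Lambda{\tau v_j}}+\frac\Lambda{\tau v_j}\Big)\le C\Lambda^{-1/2}2^{jD}.$$
The bound for $G_j$ has the extra factor $(r/h_j)^2$. So (3) holds uniformly in $y$.

Call $T+1$ independent copies of $\Pi$ a *batch*, and call the cubes of side $\ell$ *cells*. From one batch, Lemma C.1 produces $U(y)\in[0,1]$ with
$$2\bar p(y)\,\mathbb EU(y)=p(0,y)+O(r^2h_I^{\beta-2}).\tag{9}$$
The variable $U(y)$ uses only points whose response lies in the cell of $y$.

**4. Independent acceptance.** Prepare $\lceil\Lambda^3\rceil$ batches, independent of each other and of the proposals. The total intensity used is at most $Cn\Lambda^7\le M/2$, so (F1) applies.

Number the proposals within each cell. Accept the $i$-th proposal $y$ of a cell with probability $U(y)$, computed from the $i$-th batch. By (6), the expected number of proposals in a cell is at most $L\Lambda^2$. There are at most $CM$ cells, so the probability of running out of batches is negligible. We may therefore analyze the scheme with infinitely many batches.

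Two distinct proposals use either different batches or disjoint regions of the same batch. Given the proposals, the decisions are therefore independent, with probabilities $\mathbb EU(y)$. By the thinning theorem, the accepted points form a Poisson process with intensity $k\Lambda^2\bar p\,\mathbb EU$.

By (9), its total mass is at least $ck\Lambda^2$. So it has at least $k$ points, outside an event of negligible probability. Output $k$ of them, chosen at random without replacement. They are i.i.d. with density $\tilde\pi\propto\bar p\,\mathbb EU$, and (7) and (9) finish the proof. ∎

**Upper bound in Theorem 4.1.** If $N>M^{2\beta/(2\beta+d)}$, then $\sqrt Ne_M(N)>1$ and there is nothing to prove. Otherwise apply Proposition D.1 with $k=N$, followed by (F2). ∎

### D.2 Fitted generators

**Proof of Theorem 4.2(2).** We first generate $Z_1,\dots,Z_k$ by Proposition D.1, for a value $k\le N^{1+\gamma}\Lambda^{C_1}$ chosen below. Take the constant in the hypothesis large enough. Then this $k$ is allowed, since $e_M(k)\ge(k/M)^{\beta/d}$. Moreover, (2) gives $\sqrt N\|\tilde\pi-\pi\|_\infty\le1/\Lambda$. We may treat the $Z_i$ as i.i.d. from $\tilde\pi$.

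If $\gamma=1$, take $k=\lceil N^2\Lambda\rceil$ and let $\hat\pi$ be the empirical law of the $Z_i$. An index repeats with probability at most $N^2/k$. The claim follows from (F2).

If $\gamma<1$, set
$$\ell=\lceil(\Lambda\sqrt N)^{1/\alpha}\rceil^{-1},\qquad J=\ell^{-q},\qquad k=\lceil\Lambda^4(N\sqrt J+J)\rceil.$$
Let $R$ be the piecewise polynomial projection of degree $\lceil\alpha\rceil$ on cubes of side $\ell$. Put
$$\hat g=\frac1k\sum_iR(\cdot,Z_i),\qquad\bar g=R\tilde\pi,\qquad\zeta=\hat g-\bar g.$$
Both $\hat g$ and $\bar g$ integrate to one. By (F4), $\|\bar g-\pi\|_\infty\le C/(\Lambda\sqrt N)$, and in particular $\bar g\ge c$. Fit $\hat\pi=\hat g$ if $\hat g\ge0$, and the uniform law otherwise.

Let $t=\Lambda\sqrt{J/k}\le1/\Lambda$ and $\mathcal E=\{\|\zeta\|_\infty\le t\}$. Bernstein's inequality, applied to each polynomial coefficient in each cube, gives $\mathbb P(\mathcal E^c)\le CJe^{-c\Lambda^2}$. On $\mathcal E$ we have $\hat\pi=\hat g$. With primes denoting an independent copy,
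$$1+\chi^2\big(\mathbb E[\hat g^{\otimes N}\mid\mathcal E],\ \bar g^{\otimes N}\big)=\mathbb E\Big[\Big(1+\int\frac{\zeta\zeta'}{\bar g}\Big)^N\Bigm|\mathcal E\cap\mathcal E'\Big]\le\frac{\mathbb E\big[e^{N\int\zeta\zeta'/\bar g};\,\mathcal E'\big]}{\mathbb P(\mathcal E)^2}.$$

Given $\zeta'$, the integral is the centered empirical mean of $R(\zeta'/\bar g)$ over the $Z_i$. On $\mathcal E'$ this function is bounded by $Ct$. Hoeffding's lemma bounds the numerator by
$$\exp(CN^2t^2/k)\le\exp(C\Lambda^{-6}).$$
The output law is thus within $C\Lambda^{-3}$ of $\bar g^{\otimes N}$. Apply (F2) to $\bar g$. ∎

### D.3 Stopped paths

Given $X_{u-\eta}$, the stopped path is a Brownian bridge. Also, $X_{u-\eta}$ is a fixed nonzero multiple of $Z=Y+\varsigma\mathcal N$, where $\varsigma>0$ is fixed and $\mathcal N$ is standard Gaussian. So it is equivalent to generate from $\pi*\varphi$, where $\varphi$ is the density of $\varsigma\mathcal N$.

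**Upper bound in Proposition 4.6.** For $\beta\le2$, use Lemma B.1 and add noise. Let $\beta>2$. As before, we may assume $N\le M^{2\beta/(2\beta+d)}$. Take $r^d=N\Lambda^{q+8}/M$, $h=r$ and $I=0$.

Form proposals with intensity $N\Lambda^2\bar p$ as in Proposition D.1, and add independent noise to each. For $|z|\le\Lambda$, let
$$w_z(y)=\frac{\varphi(z-y)}{\int_{B'}\varphi(z-y')\,dy'}.$$
This is a probability density on $B'$ whose logarithm is $C\Lambda$-Lipschitz. Hence $w_z\le C\Lambda^q$.

For a noisy proposal $z$, define $A_0$ and $G_0$ as above, with $w_z$ in place of $R_0(y,\cdot)$ and with $\tau=\Lambda^{q+2}r^{-d}$. By (8) and (F3), condition (3) holds for the numbers $\int w_z\bar p$ and $\int w_zg$. Lemma C.1 gives
$$2\,\mathbb EU(z)=\frac{(p(0,\cdot)*\varphi)(z)}{(\bar p*\varphi)(z)}+O(r^\beta),$$
and the ratio is bounded below.

Give every proposal its own batch. Outside an event of negligible probability, there are at most $N\Lambda^3$ proposals and all satisfy $|z|\le\Lambda$. The total intensity is then at most $CN\Lambda^{q+7}r^{-d}\le M/2$. In the analysis, assign the exact acceptance probability to any $|z|>\Lambda$. Thinning yields i.i.d. outputs with density $(\pi*\varphi)(1+O(r^\beta))$, and (F2) applies. ∎

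## E Minimax lower bounds

By (F1), we may give the generator a Poisson process $\Pi$ with intensity $4M\tilde p$, where $p=\tilde p/\int\tilde p$. A fitted generator remains fitted under this reduction.

### E.1 Two families of densities

Fix smooth functions $\psi$ and $\Psi$, supported in the interior of $B'$, with
$$\int\psi=0,\qquad|\psi|\le\Psi\le1,\qquad\psi=1\text{ on a set }E\text{ of volume }v>0.$$
Fix a smooth $\omega:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\omega(0)=1$.

Split $B'$ into $J=\ell^{-q}$ cubes $B'_j$. Let $\psi_j,\Psi_j,E_j$ be the rescaled copies in $B'_j$, with unchanged heights. Given $k$, take $\rho$ and $h_*$ from (1). For uniform $\sigma\in\{\pm1\}^J$, set $\tilde p_\sigma=1+\sum_j\sigma_j\phi_j$, with one of the choices
$$\text{(I)}\quad\phi_j=b\,\omega(\xi/\rho)\,\psi_j(y),\qquad\qquad\text{(II)}\quad\phi_j=b\,\omega(\xi/h_*)\Big(\psi_j(y)-\frac{|\xi|^2}{\rho^2}\Psi_j(y)\Big).$$
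In both cases the target is $\pi_\sigma=1+b\sum_j\sigma_j\psi_j$.

In family (II), a response in $E_j$ drawn at $\xi=0$ is evidence for $\sigma_j=+1$. An observation with $|\xi|\ge\rho$ is never such evidence.

Call $k$ *sparse* if $\beta>2$ and $\rho<h_*$, and *dense* otherwise. In the dense case, $e_M(k)=\rho^\beta$.

The $\phi_j$ have disjoint supports. Given $\Pi$, the signs are therefore independent, with means
$$\mu_j=\tanh\Big(\sum_{z\in\Pi}\operatorname{artanh}\phi_j(z)-4M\int\phi_j\Big).\tag{10}$$

**Lemma E.1.** Fix $\varepsilon\in(0,1)$. The constants $c_0$ and $C$ below do not depend on $\varepsilon$.

1. If $b\le c_0\min(\rho^\beta,\ell^\alpha)$, the normalized family (I) lies in $\mathfrak P(\beta,\alpha)$, and $\mathbb E\sum_j\mu_j^2\le Cb^2k$.
2. Let $k$ be sparse, and let $J$ be the least $q$-th power that is at least $Mh_*^{d+2}/(\varepsilon\rho^2)$. If $b\le c_\varepsilon e_M(k)$, the normalized family (II) lies in $\mathfrak P(\beta,\alpha)$. Let $n_j$ count the points of $\Pi$ in $\{|\xi|<\rho\}\times B'_j$. Then
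$$J\ge k/\varepsilon,\qquad\mu_j\le Cb(n_j+\varepsilon),\qquad\mathbb E\sum_jn_j^2\le Ck.$$

*Proof.* (1) By scaling and disjointness of the supports, the Hölder norms of $\tilde p_\sigma-1$ in each variable are at most $Cc_0$. Since $f_{\min}<1<L$, the normalized density belongs to the class when $c_0$ is small.

Let $P_\pm$ be the laws of $\Pi$ on $B\times B'_j$ under $\sigma_j=\pm1$. The Hellinger formula for Poisson processes gives
$$\mathbb E\mu_j^2=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le CM\int\phi_j^2\le\frac{Cb^2k}J.$$

(2) Let $a=bh_*^2/\rho^2$, so that $b\le a\le c_\varepsilon h_*^\beta$. The Hölder norms of the perturbation are at most $Cah_*^{-\beta}$ and $Ca\ell^{-\alpha}$. If $\alpha>0$, then $Mh_*^{d+2}/\rho^2=h_*^{-\beta q/\alpha}$, so $\ell^\alpha\ge c\varepsilon^{\alpha/q}h_*^\beta$. Membership follows for small $c_\varepsilon$.

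Since $h_*>\rho$, we have $J\ge M\rho^d/\varepsilon=k/\varepsilon$. Next, $\phi_j\le b$ everywhere, and $\phi_j\le0$ for $|\xi|\ge\rho$. Also,
$$4M\Big|\int\phi_j\Big|\le\frac{CMah_*^d}J\le Cb\varepsilon.$$
Inserting these bounds in (10) gives the bound on $\mu_j$. Given $\sigma$, the count $n_j$ is Poisson with mean at most $Ck/J\le C$. Hence $\mathbb En_j^2\le Ck/J$. ∎

### E.2 All generators

**Lower bound in Theorem 4.1.** Take $k=\varepsilon N$ and $b=c_\varepsilon\min\{e_M(k),N^{-1/2}\}$, where we may assume $c_\varepsilon\le c_0\le1/2$. By (2), it suffices to show that the error is at least $cb\sqrt N$ for a small fixed $\varepsilon$.

*Dense case.* Use family (I) with $J=1$. The two data laws are at distance
$$\mathbb E|\mu_1|\le Cb\sqrt{\varepsilon N}.$$
Turn each target sample $Y$ into a random sign with conditional mean $\psi(Y)$. Under $\pi_\pm$, these signs have mean $\pm b\int\psi^2$. By (F5),
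$$\mathrm{TV}(\pi_+^{\otimes N},\pi_-^{\otimes N})\ge cb\sqrt N.$$
A generator cannot increase total variation. By the triangle inequality, twice its error is at least $(c-C\sqrt\varepsilon)b\sqrt N$.

*Sparse case.* Use family (II), so that $J\ge N$. For a list $(y_1,\dots,y_N)$, let $S$ be the set of $j$ such that $B'_j$ contains exactly one entry, and that entry lies in $E_j$. Consider the event that the majority of $(\sigma_j)_{j\in S}$ is $+1$, with ties broken fairly.

Suppose the list is drawn from $\pi_\sigma^{\otimes N}$. Each cube has mass $1/J$, so
$$\mathbb E|S|\ge Nv(1-b)(1-1/J)^{N-1}\ge cN.$$
Given the list, the signs in $S$ are independent with mean $b$. By (F5) and $\sqrt{|S|}\ge|S|/\sqrt N$, the event has probability at least $\frac12+cb\sqrt N$.

Suppose instead that the list is generated. Given $\Pi$ and the generator's randomness, $S$ is fixed and the signs are independent with means $\mu_j$. By (F5) and Lemma E.1, the event has probability at most
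$$\frac12+Cb\,\mathbb E\Big(\sum_jn_j^2+N\varepsilon^2\Big)^{1/2}\le\frac12+Cb\sqrt{\varepsilon N}.$$

The difference between these two probabilities is at most the generator's error averaged over $\sigma$. Take $\varepsilon$ small. ∎

**Lower bound in Proposition 4.6.** Repeat the dense-case argument with $b=c_0\min(\rho^\beta,N^{-1/2})$. Give the random sign the conditional mean $t(Z)$, where $t(Z)=\mathbb E_0[\psi(Y)\mid Z]$ and $\mathbb E_0$ refers to uniform $Y$. Under $\pi_\pm$, its mean is $\pm b\,\mathbb E_0t(Z)^2$. The last expectation is a positive constant, because Gaussian convolution is injective. ∎

### E.3 Fitted generators

**Proof of Theorem 4.2(1).** Take $b=A/\sqrt N$ and $k=\varepsilon(N^{1+\gamma}\wedge M)$. We choose $A$ large, then $\varepsilon$ small, and finally the constant in the hypothesis large. By (2), the last choice ensures $b\le c_\varepsilon e_M(k)$. Since $e_M\le1$, it also makes $N$ as large as needed.

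- If $k$ is dense, use family (I) and put $\chi_j=\psi_j$. Take $1/\ell=\lfloor(c_0/b)^{1/\alpha}\rfloor$, or any $q$-th power $J\ge N^2$ if $\alpha=0$. Then $\sqrt J\ge c_AN^\gamma$.
- If $k$ is sparse, use family (II) and put $\chi_j=\mathbf 1_{E_j}$. Then $J\ge k/\varepsilon\ge N$.

**1. Three statistics.** For a law $\nu$, let $w_j=\int\chi_j\,d\nu$ and $x_j=\nu(B'_j)$. Define
$$T_1=\frac1N\sum_{i,j}\sigma_j\chi_j(y_i),\qquad T_2=\binom N2^{-1}\sum_{i<i'}\sum_j\chi_j(y_i)\chi_j(y_{i'}).$$
Let $T_3$ be $T_2$ with $\mathbf 1_{B'_j}$ in place of $\chi_j$.

Under $\nu^{\otimes N}$, the three means are $\langle\sigma,w\rangle$, $|w|^2$ and $|x|^2$, with Euclidean norms. We have $\operatorname{Var}T_1\le1/N$. The variance formula for U-statistics gives
$$\operatorname{Var}T_2\le\frac4N\sum_jx_jw_j^2+\frac{4|x|^2}{N^2}\le\frac{4|x||w|^2}N+\frac{4|x|^2}{N^2},$$
and likewise for $T_3$ with $w=x$. By Chebyshev's inequality, with probability at least $0.97$,
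$$\begin{gathered}|T_1-\langle\sigma,w\rangle|\le\frac{10}{\sqrt N},\\
\big|T_2-|w|^2\big|\le\frac{|w|^2}2+\frac{220|x|}N,\qquad\big|T_3-|x|^2\big|\le\frac{|x|^2}2+\frac{220|x|}N.\end{gathered}\tag{11}$$

**2. What a good fit must satisfy.** Suppose a fitted generator based on $\Pi$ has error below $1/2$. From now on, $w,x$ refer to $\pi_\sigma$, and $\hat w,\hat x$ refer to $\hat\pi$. With probability at least $0.44$, the generated list satisfies (11) for both laws.

On this event, $|x|=J^{-1/2}$ and the inequalities for $T_3$ give $|\hat x|\le C(J^{-1/2}+N^{-1})$. The inequalities for $T_2$ then give
$$|\hat w|^2\le W^2:=C\Big(\max_\sigma|w|^2+\frac1{N\sqrt J}+\frac1{N^2}\Big).$$
The inequalities for $T_1$ give $\langle\sigma,\hat w\rangle\ge\langle\sigma,w\rangle-20/\sqrt N$.

In the dense case, $\langle\sigma,w\rangle=b\int\psi^2\ge vb$. In the sparse case, $\langle\sigma,w\rangle=vb+vJ^{-1}\sum_j\sigma_j$, which is at least $vb-10/\sqrt N$ with probability at least $0.99$. For $A\ge60/v$, we conclude that
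$$\Xi:=\mathbb E\big[\langle\sigma,\hat w\rangle^+;\ |\hat w|\le W\big]\ge vb/5.\tag{12}$$

**3. What the data allow.** Given $\Pi$ and the seed, $\langle\sigma,\hat w\rangle$ has mean $\langle\mu,\hat w\rangle$ and variance at most $|\hat w|^2$. Hence
$$\Xi\le W+\mathbb E\big[\langle\mu,\hat w\rangle^+;\ |\hat w|\le W\big].$$

In the dense case, $|w|^2\le b^2/J$, so $W^2\le C_AN^{-1-\gamma}$. Cauchy–Schwarz and Lemma E.1(1) give
$$\Xi\le W+CWb\sqrt k\le C_Ab\big(N^{-\gamma/2}+\sqrt\varepsilon\big).$$

In the sparse case, $|w|^2\le1/J$, so $W^2\le C(J^{-1}+N^{-2})$. It follows that $W\le C/\sqrt N$ and $kW^2\le C\varepsilon$. Also, $\hat w_j\ge0$ and $\sum_j\hat w_j\le1$. Lemma E.1(2) gives
$$\Xi\le W+Cb\big(W\sqrt k+\varepsilon\big)\le Cb\big(A^{-1}+\sqrt\varepsilon\big),$$
with $C$ independent of $A$ and $\varepsilon$.

With the constants chosen in the stated order, both bounds contradict (12). Removing the Poissonization leaves an error of at least $1/3$. ∎

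### E.4 Densities that may vanish

**Lower bound in Theorem 4.7.** Split $B'$ into $J$ equal cubes. Declare each to be a *hole* independently with probability $\varepsilon$. Let $\tilde p(\xi,y)=\varepsilon|\xi|^{\bar\beta}$ if $y$ lies in a hole, and $\tilde p=1$ otherwise.

For small fixed $\varepsilon$, the function $\varepsilon|\xi|^{\bar\beta}$ lies in $\Sigma(\beta,1)$. The normalized density then belongs to $\mathfrak P(\beta)$ whenever the fraction of holes is at most $2\varepsilon$.

Let $J\to\infty$ with $M$ and $N$ fixed. With probability tending to one, the fraction of holes is at most $2\varepsilon$, and no cube contains two responses of $\Pi$. Also with probability tending to one, a sample from $\pi^{\otimes N}$ occupies $N$ distinct cubes, none of which is a hole.

Given $\Pi$, the hole indicators are independent. By Bayes' rule, an empty cube is a hole with probability at least $\varepsilon$. A cube with one observation, whose covariate is $\xi$, is a hole with probability at least $\varepsilon^2|\xi|^{\bar\beta}$.

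Let $r=c(N/M)^{1/d}$ with $c$ small. By Markov's inequality, with probability at least $1/2$, at most $N/2$ points of $\Pi$ have $|\xi|<r$. On this event, any $N$ distinct cubes include at least $N/2$ whose hole probability is at least $\varepsilon^2r^{\bar\beta}$. The generated list therefore fails to occupy $N$ distinct non-holes with probability at least
$$\tfrac12\big(1-e^{-\varepsilon^2Nr^{\bar\beta}/2}\big)-o(1).$$
Letting $J\to\infty$ gives the bound. ∎

### E.5 Critical exponents

**Proof of Corollary 4.3.** For $\beta>2$, definition (1) reads
$$e_M(k)=\max\{\rho^\beta,\ \rho^{2+2\theta}M^{-\theta}\}.$$
Solving $\sqrt N\,e_M(N^{1+t})=1$ gives $N=M^{\kappa(t)}$, and this value satisfies $N^{1+t}<M$. The same holds for $\beta\le2$, with only the first term. Since $e_M$ is increasing, Theorems 4.1 and 4.2 give the two thresholds.

The function $\kappa$ is strictly decreasing and $\gamma>0$, so $\kappa(\gamma)<\kappa(0)$.

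Finally, let $\beta>2$. The second expression in $\kappa(0)$ is strictly increasing in $\theta$, hence in $\alpha$. At $\alpha=q/2$ we have $\theta=(\beta-2)/(d+2\beta+2)$, and substitution shows that this expression equals $2\beta/(2\beta+d)$. It is therefore smaller than the first expression exactly when $\alpha<q/2$. ∎
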